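\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

\title{A Short Proof of the Optimal\\ Quantum Sample Complexity of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of random examples it takes to learn a concept class is governed by its VC dimension~$d$. Arunachalam and de Wolf proved that \emph{quantum} examples save at most a constant factor: to reach accuracy $\eps$ with probability $1-\delta$, a quantum learner needs
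$$
\Omega\Big(\frac{d+\log(1/\delta)}{\eps}\Big)
\qquad\mbox{and}\qquad
\Omega\Big(\frac{d+\log(1/\delta)}{\eps^2}\Big)
$$
examples in the PAC and agnostic models, respectively. Their proof, and the later simpler one of Hadiashar, Nayak, and Sinha, both estimate the spectrum of an ensemble of exponentially many states.

We show that it is enough to look at two states at a time. Following Assouad's method from classical statistics, we flip one label to get the term $d$, and flip all labels to get the term $\log(1/\delta)$. The only quantum ingredient is the bound on distinguishing two pure states. One argument of less than a page handles PAC learning, agnostic learning, and random classification noise, with explicit constants and over the whole original range of parameters.
\end{abstract}

\section{Introduction}

\subsection{Sample complexity and VC dimension}

Let $\C$ be a class of Boolean functions of VC dimension $d$. In the PAC model~\cite{Val84}, a learner sees pairs $(x,c(x))$, where both the target $c\in\C$ and the distribution $D$ of $x$ are hidden from it. With probability $1-\delta$ it must find a hypothesis that differs from $c$ on a set of $D$-weight at most~$\eps$. In the agnostic model~\cite{Hau92,KSS94} the labels need not follow any concept, and the hypothesis must predict them as well as the best member of $\C$, up to an additive~$\eps$. The classical sample complexities of these two tasks are
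\begin{equation}\label{eq:classical}
\Theta\Big(\frac{d+\log(1/\delta)}{\eps}\Big)
\qquad\mbox{and}\qquad
\Theta\Big(\frac{d+\log(1/\delta)}{\eps^2}\Big),
\end{equation}
the upper bounds being due to Hanneke~\cite{Han16} and Talagrand~\cite{Tal94}, respectively.

Bshouty and Jackson~\cite{BJ99} replaced the random pair by the superposition $\sum_x\sqrt{D(x)}\ket{x,c(x)}$. Measuring this state returns the random pair, so the upper bounds in Eq.~\eqref{eq:classical} remain valid. The main theorem of Arunachalam and de Wolf~\cite[Sections~4.1 and~4.2]{AdW18} is that the lower bounds remain valid too. They prove this for all sufficiently large $d$ and all $\delta<1/2$, with $\eps<1/20$ in the PAC model and $\eps<1/10$ in the agnostic model.

\subsection{Our results}

We give a short, self-contained proof of both lower bounds (Theorems~\ref{thm:pac} and~\ref{thm:agn}). It covers VC dimension $17$ and up, all $\delta\leq 1/2$, and all $\eps\leq 1/8$. The learner may be improper and may measure its examples jointly.

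Here is the argument for the PAC model. Take the usual hard distribution, in which $d$ shattered points have weight $4\eps/d$ each, and label these points by a random $a\in\pmo^d$. Suppose a learner receives $T$ quantum examples and labels the same points by $h\in\pmo^d$.
\begin{enumerate}
\item A successful learner has correlation $\frac1d\sum_i a_ih_i\geq 1/2$. So the expected square of the correlation is at least a constant.
\item The square is the average of the terms $a_ia_jh_ih_j$. For $i\neq j$, such a term measures how well $a_jh_ih_j$ predicts $a_i$. But even if we are told all the other labels, the two remaining candidate states have inner product $(1-4\eps/d)^T$, so no prediction of $a_i$ has bias above $\sqrt{8\eps T/d}$.
\end{enumerate}
These two statements force $T=\Omega(d/\eps)$. In the agnostic model the inner product is at least $(1-16\eps^2/d)^T$, and we get $T=\Omega(d/\eps^2)$ in the same way.

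\subsection{Related work}

\paragraph{Earlier proofs.}
At\i c\i\ and Servedio~\cite{AS05} proved the PAC lower bound $\Omega(\sqrt d/\eps+d+\log(1/\delta)/\eps)$, and Zhang~\cite{Zha10} raised the exponent $1/2$ to any constant below~$1$. To reach $d/\eps$, Arunachalam and de Wolf~\cite{AdW18} restrict the labelings to an error-correcting code and analyze the Pretty Good Measurement. This requires diagonalizing a Gram matrix and bounding its eigenvalues combinatorially. Passing to a code removes all close pairs of labelings, and those are precisely the pairs we use.

The simplest previous proof we know of is by Hadiashar, Nayak, and Sinha~\cite{HNS24}. They show that the examples must carry $\Omega(d)$ bits of information, find the spectral decomposition of the average $T$-example state, and bound its von Neumann entropy with tail inequalities. Their $\Omega(d/\eps)$ theorem is stated for $\delta<1/8$. The proof below needs no codes, Fourier analysis, entropy, or tail bounds, and the only matrix it diagonalizes has rank at most two.

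\paragraph{Sources of our ingredients.}
Indexing hard instances by a hypercube and comparing neighbors is Assouad's method~\cite{Ass83}, a standard tool for classical learning lower bounds (see, e.g.,~\cite{Aud09}). It is often phrased in terms of the Hellinger affinity $\sum_z\sqrt{D(z)D'(z)}$, as in~\cite[Lemma~2]{Bir06}. That affinity is exactly the inner product of the two quantum examples, which explains why the method works against quantum learners. Assouad's lemma bounds the first moment of the correlation; we take the second moment so that $\delta$ may go all the way up to $1/2$. The hard distributions are the ones in~\cite[Section~3]{AdW18}, the PAC one going back to Ehrenfeucht et al.~\cite{EHKV89}. The two-state argument for the $\log(1/\delta)$ term is that of~\cite{AS05,AdW18}.

Hypercube arguments have been applied to other quantum problems, such as state estimation with gentle measurements~\cite{BJS26} and learning halfspaces from a unitary that prepares Gaussian examples~\cite{KNdW26}. Our contribution is to point out that such an argument proves the theorem of~\cite{AdW18} in full, which we have not seen in the literature.

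\subsection{Organization}
Section~\ref{sec:prelim} fixes the models and proves the two-state bound. Section~\ref{sec:main} proves one theorem about states indexed by the hypercube and reads off the learning bounds from it. Section~\ref{sec:conclusion} lists some questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We take labels in $\pmo$, and write $[d]=\{1,\ldots,d\}$. For $a,b\in\pmo^d$, the Hamming distance $d_H(a,b)$ counts the $i$ with $a_i\neq b_i$, so that $\sum_i a_ib_i=d-2d_H(a,b)$. Logarithms are binary, and bold letters are random variables.

\subsection{Quantum learning models}
A \emph{concept class} $\C$ is a set of functions $c:\{0,1\}^n\to\pmo$. It \emph{shatters} a set of points if every labeling of that set is the restriction of some $c\in\C$. Its \emph{VC dimension} is the maximum size of a shattered set.

A quantum learner with sample complexity $T$ is a measurement (POVM) on $T$ copies of an example state, whose outcomes are hypotheses $h:\{0,1\}^n\to\pmo$. This includes algorithms that request up to $T$ examples one by one, since all $T$ can be supplied at the start.
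\begin{itemize}
\item It is an \emph{$(\eps,\delta)$-PAC quantum learner} for $\C$ if, for each $c\in\C$ and each distribution $D$ on $\{0,1\}^n$, on copies of $\sum_x\sqrt{D(x)}\ket{x,c(x)}$ its outcome satisfies $\Pr_{x\sim D}[h(x)\neq c(x)]\leq\eps$ with probability at least $1-\delta$.
\item It is an \emph{$(\eps,\delta)$-agnostic quantum learner} for $\C$ if, for each distribution $D$ on $\{0,1\}^n\times\pmo$, on copies of $\sum_{x,\ell}\sqrt{D(x,\ell)}\ket{x,\ell}$ its outcome satisfies $\err_D(h)\leq\opt_D(\C)+\eps$ with probability at least $1-\delta$. Here $\err_D(h)=\Pr_{(x,\ell)\sim D}[h(x)\neq\ell]$ and $\opt_D(\C)=\min_{c\in\C}\err_D(c)$.
\end{itemize}
We do not demand $h\in\C$ in either model, which only makes the lower bounds stronger.

\subsection{A required fact}
The following is the pure-state case of the Holevo--Helstrom bound~\cite{Hel76}.

\begin{fact}\label{fact:two}
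Let $\ket\phi,\ket\psi$ be unit vectors, and let $\bg\in\pmo$ be the outcome of a fixed measurement. The expectations of $\bg$ on the two states satisfy
$$
\tfrac12\big(\Ex_\phi[\bg]-\Ex_\psi[\bg]\big)\leq\sqrt{1-|\ip\phi\psi|^2}.
$$
\end{fact}

\begin{proof}
Call the right-hand side $\lambda$. The Hermitian matrix $\Delta=\proj\phi-\proj\psi$ has rank at most~$2$, trace~$0$, and $\Tr(\Delta^2)=2\lambda^2$. Hence $\Delta=\lambda(\proj u-\proj v)$ for some unit vectors $\ket u,\ket v$. If the POVM is $\{M_1,M_{-1}\}$, then $O=M_1-M_{-1}$ has operator norm at most~$1$, and $\Ex_\phi[\bg]-\Ex_\psi[\bg]=\Tr(O\Delta)\leq2\lambda$.
\end{proof}

\section{A lower bound by comparing two states at a time}\label{sec:main}

Each of the learning bounds is an instance of the next theorem, for a suitable~$\beta$.

\begin{theorem}\label{thm:cube}
Let $d\geq16$ and $\beta,\delta\in(0,1/2]$. Let $\{\ket{\psi_a}:a\in\pmo^d\}$ be unit vectors with
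$$
|\ip{\psi_a}{\psi_b}|\geq1-\beta\,\frac{d_H(a,b)}{d}\qquad\mbox{for all }a,b.
$$
Suppose a measurement with outcome $\bh\in\pmo^d$ has the property that, for every $a$, on input $\ket{\psi_a}^{\otimes T}$ it achieves $d_H(a,\bh)\leq d/4$ with probability at least $1-\delta$. Then
$$
T\geq\frac{d+\log(1/\delta)}{600\,\beta}.
$$
\end{theorem}

\begin{proof}
We bound $d$ and $\log(1/\delta)$ separately.

\medskip\noindent\textbf{Flipping one label.}
Choose $\ba\in\pmo^d$ uniformly, let $\bh$ be the outcome on $\ket{\psi_\ba}^{\otimes T}$, and put
$$
\bZ=\frac1d\sum_{i=1}^d\ba_i\bh_i=1-\frac{2d_H(\ba,\bh)}{d}.
$$
\begin{enumerate}
\item $\Ex[\bZ^2]\geq1/8$.\\[1mm]
\emph{Proof.} We have $\bZ\geq1/2$ with probability at least $1-\delta\geq1/2$.

\item $\Ex[\bZ^2]\leq1/d+\sqrt{2\beta T/d}$.\\[1mm]
\emph{Proof.} Expand $\Ex[\bZ^2]=\frac1{d^2}\sum_{i,j}\Ex[\ba_i\ba_j\bh_i\bh_j]$. The terms with $i=j$ contribute $1/d$ in total, so it suffices to show $\Ex[\ba_i\ba_j\bh_i\bh_j]\leq\sqrt{2\beta T/d}$ for $i\neq j$.

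Condition on $\ba_k=a_k$ for all $k\neq i$. Two equally likely inputs remain, $\ket{\Psi_+}$ for $\ba_i=1$ and $\ket{\Psi_-}$ for $\ba_i=-1$, and $|\ip{\Psi_+}{\Psi_-}|\geq(1-\beta/d)^T$. Since $a_j$ is now a constant, $\bg=a_j\bh_i\bh_j$ is the outcome of a fixed $\pm1$-valued measurement. By Fact~\ref{fact:two} and Bernoulli's inequality, the conditional expectation of $\ba_i\bg$ is
$$
\tfrac12\big(\Ex_{\Psi_+}[\bg]-\Ex_{\Psi_-}[\bg]\big)\leq\sqrt{1-(1-\beta/d)^{2T}}\leq\sqrt{2\beta T/d}.
$$
Now average over the values $a_k$.
\end{enumerate}
As $d\geq16$, the two steps give $\sqrt{2\beta T/d}\geq1/16$, that is,
\begin{equation}\label{eq:d}
d\leq512\,\beta T.
\end{equation}

\noindent\textbf{Flipping all labels.}
Fix any $a$, and let $\bg=1$ if $d_H(a,\bh)\leq d/4$ and $\bg=-1$ otherwise. No string is within distance $d/4$ of both $a$ and $-a$. So $\bg$ has expectation at least $1-2\delta$ on $\ket{\psi_a}^{\otimes T}$, and at most $-(1-2\delta)$ on $\ket{\psi_{-a}}^{\otimes T}$. Fact~\ref{fact:two} gives $(1-2\delta)^2\leq1-(1-\beta)^{2T}$. By convexity, $2^{-2\beta}\leq1-\beta$ for $\beta\in[0,1/2]$, and therefore
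\begin{equation}\label{eq:delta}
2^{-4\beta T}\leq(1-\beta)^{2T}\leq4\delta(1-\delta).
\end{equation}
Hence $\log(1/\delta)\leq4\beta T+2\leq4\beta T+d/8$. Together with Eq.~\eqref{eq:d}, this yields $d+\log(1/\delta)\leq580\,\beta T$.
\end{proof}

In the applications, $s_1,\ldots,s_d$ are shattered points. We turn a learner into a measurement with outcomes in $\pmo^d$ by keeping only the values $h_i=h(s_i)$ of its hypothesis.

\subsection{Optimal lower bound for quantum PAC learning}

\begin{theorem}\label{thm:pac}
Let $\C$ have VC dimension $d+1$ with $d\geq16$, and let $\eps\in(0,1/8]$, $\delta\in(0,1/2]$. An $(\eps,\delta)$-PAC quantum learner for $\C$ needs at least $\frac{d+\log(1/\delta)}{2400\,\eps}$ examples.
\end{theorem}

\begin{proof}
Let $\{s_0,\ldots,s_d\}$ be shattered, and set $D(s_0)=1-4\eps$ and $D(s_i)=4\eps/d$ for $i\in[d]$. For each $a\in\pmo^d$ pick $c_a\in\C$ with $c_a(s_0)=1$ and $c_a(s_i)=a_i$ for $i\in[d]$, and let $\ket{\psi_a}$ be its quantum example. Then
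$$
\ip{\psi_a}{\psi_b}=\Pr_{x\sim D}[c_a(x)=c_b(x)]=1-4\eps\,\frac{d_H(a,b)}{d}.
$$
A hypothesis $h$ differs from $c_a$ on weight at least $4\eps\,d_H(a,h)/d$, so error at most $\eps$ implies $d_H(a,h)\leq d/4$. Apply Theorem~\ref{thm:cube} with $\beta=4\eps$.
\end{proof}

\subsection{Optimal lower bound for quantum agnostic learning}

\begin{theorem}\label{thm:agn}
Let $\C$ have VC dimension $d\geq16$, and let $\eps\in(0,1/8]$, $\delta\in(0,1/2]$. An $(\eps,\delta)$-agnostic quantum learner for $\C$ needs at least $\frac{d+\log(1/\delta)}{9600\,\eps^2}$ examples.
\end{theorem}

\begin{proof}
Let $\{s_1,\ldots,s_d\}$ be shattered. For each $a\in\pmo^d$ set $D_a(s_i,\ell)=(1+4\eps a_i\ell)/(2d)$ for $i\in[d]$ and $\ell\in\pmo$, and let $\ket{\psi_a}$ be the quantum example for $D_a$. The point $s_i$ contributes $1/d$ to $\ip{\psi_a}{\psi_b}$ if $a_i=b_i$, and $\sqrt{1-16\eps^2}/d\geq(1-16\eps^2)/d$ otherwise. Thus
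$$
\ip{\psi_a}{\psi_b}\geq1-16\eps^2\,\frac{d_H(a,b)}{d}.
$$
Every hypothesis $h$ has
$$
\err_{D_a}(h)=\sum_{i=1}^d\frac{1-4\eps a_ih_i}{2d}=\frac12-2\eps+4\eps\,\frac{d_H(a,h)}{d}.
$$
Some concept labels the points by $a$, so $\opt_{D_a}(\C)=1/2-2\eps$, and error at most $\opt_{D_a}(\C)+\eps$ implies $d_H(a,h)\leq d/4$. Apply Theorem~\ref{thm:cube} with $\beta=16\eps^2$.
\end{proof}

This completes the proof of the main theorem of~\cite{AdW18}.

\subsection{Additional results}

\subsubsection{Random classification noise}
At noise rate $\eta\in[0,1/2)$, a PAC learner has the same goal as before but receives copies of
$$
\sum_x\sqrt{D(x)}\,\ket x\Big(\sqrt{1-\eta}\,\ket{c(x)}+\sqrt\eta\,\ket{{-c(x)}}\Big).
$$
The bound of~\cite[Section~4.3.1]{AdW18} for this model follows as well.

\begin{theorem}
For $\C,d,\eps,\delta$ as in Theorem~\ref{thm:pac}, an $(\eps,\delta)$-PAC quantum learner for $\C$ at noise rate $\eta$ needs at least $\frac{d+\log(1/\delta)}{2400\,(1-2\eta)^2\eps}$ examples.
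\end{theorem}

\begin{proof}
Use $D$ and $c_a$ from Theorem~\ref{thm:pac}. At a point where $c_a$ and $c_b$ disagree, the two label qubits have inner product $2\sqrt{\eta(1-\eta)}=\sqrt{1-(1-2\eta)^2}\geq1-(1-2\eta)^2$. At all other points they coincide. So Theorem~\ref{thm:cube} applies with $\beta=4\eps(1-2\eta)^2$.
\end{proof}

\subsubsection{Small dimension and small success probability}
Eq.~\eqref{eq:delta} holds for every $d\geq1$. For $\delta\leq1/3$ it gives $T=\Omega(\log(1/\delta)/\beta)$, which absorbs the term $d/\beta$ when $d<16$. For such $\delta$, all three learning bounds therefore hold for every $d\geq1$, up to the value of the constant.

The $d$-dependent term also survives when the learner only succeeds with some small probability $p>0$. Step~1 then reads $\Ex[\bZ^2]\geq p/4$, and step~2 gives $T\geq p^2d/(128\beta)$ as soon as $d\geq8/p$.

\section{Conclusion}\label{sec:conclusion}

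Quantum examples do not reduce distribution-independent sample complexity because one label has little effect on them: with $o(d/\eps)$ examples (or $o(d/\eps^2)$ in the agnostic model), it stays hidden even from someone who knows all the other labels. We close with two questions.
\begin{itemize}
\item The spectral analysis in~\cite{AdW18} gives more than the sample complexity. It shows that with too few copies, codeword states are identified with only \emph{exponentially} small probability. We have not reproved that. Does it follow from an equally short argument, perhaps using higher moments of~$\bZ$?
\item Our constants were chosen for easy arithmetic. What is the exact constant-factor advantage of quantum over classical examples, in the worst case over classes of VC dimension~$d$?
\end{itemize}

\end{document}
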